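# A Tight $T^{-2/3}$ Rate for Parallelized Sharpness-aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

SAMPa (Xie, Pethick and Cevher, 2024) is a variant of sharpness-aware minimization (SAM) whose two gradients can be evaluated simultaneously. On smooth convex problems with a *fixed* perturbation size, its best squared gradient norm after $T$ steps is known to be $\mathcal O(T^{-1/2})$. That guarantee covers only the interpolation parameter $\lambda=0$, and the general case was left open. We prove the rate $\mathcal O(T^{-2/3})$ for every $\lambda\in[0,1]$, with the same update and the same assumptions on the objective. We also prove a lower bound for all nonincreasing schedules with step sizes at most $2/L$, where $L$ is the smoothness constant. The two bounds match in every parameter, up to absolute constants. The upper bound also improves the known convex rate of SAM itself.

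## 1 Introduction

Sharpness-aware minimization (Foret et al., 2021) is widely used to train networks that generalize well. It moves the weights a distance $\rho$ along the normalized gradient, and then updates the original weights with the gradient found there. The second gradient must wait for the first.

Xie et al. (2024) removed this wait by reading the perturbation direction from an auxiliary sequence. Their method, SAMPa-$\lambda$, also mixes in an optimistic gradient step with weight $\lambda$. For convex, $L$-smooth $f$ and $\lambda=0$, their main theorem states that

$$
\min_{t<T}\|\nabla f(x_t)\|^2=\mathcal O\Big(\frac{L\Delta_0}{T}+\frac{\rho\sqrt{C\Delta_0}}{\sqrt T}\Big),\qquad C=\frac{L^2+L^3}{2}+\frac{2L^4}{3},\tag{1}
$$

where $\Delta_0=f(x_0)-\inf f$. Si and Yun (2023) had obtained the same order in $T$ for SAM. To our knowledge, these remain the best rates in this setting.

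Neither bound is known to be tight. Moreover, the best experimental results of Xie et al. use $\lambda>0$, for which they leave convergence as an open problem. This leads to the question:

> *How fast does SAMPa-$\lambda$ converge when the perturbation size stays fixed?*

We determine the answer for nonincreasing step sizes. Our contributions are as follows.

- **A faster rate for every $\lambda$.** A two-phase schedule that requires neither $\Delta_0$ nor $\rho$ gives
$$
\min_{t<T}\|\nabla f(x_t)\|^2=\mathcal O\Big(\frac{L\Delta_0}{T}+\frac{(1-\lambda)^{4/3}L^2\rho^2}{T^{2/3}}\Big).
$$
The cost of reaching gradient norm $\varepsilon$ drops from $\mathcal O(\varepsilon^{-4})$ to $\mathcal O(\varepsilon^{-3})$ iterations. The slower term also no longer depends on the initial gap.

- **A matching lower bound.** A two-dimensional construction shows that the exponent $2/3$ is optimal for every $\lambda<1$. We obtain the optimal dependence on $T$, $L$, $\rho$, $\lambda$ and the initial gap simultaneously.

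- **Guarantees for general schedules and for SAM.** The upper bound needs no monotonicity of the step sizes. It covers cosine decay and contains SAM as a special case.

## 2 Background and Challenge of SAMPa

We first recall the method, and then explain where the existing analysis loses accuracy.

### 2.1 The SAMPa update

Fix $\rho>0$ and $\lambda\in[0,1]$. Starting from $y_0=x_0$, the method of Xie et al. (2024) iterates

$$
\begin{aligned}
\widetilde x_t&=x_t+\rho\,\frac{\nabla f(y_t)}{\|\nabla f(y_t)\|},\\
y_{t+1}&=x_t-\eta_t\nabla f(y_t),\\
x_{t+1}&=x_t-\eta_t(1-\lambda)\nabla f(\widetilde x_t)-\eta_t\lambda\nabla f(y_{t+1}),
\end{aligned}\tag{SAMPa-$\lambda$}
$$

where we set $\widetilde x_t=x_t$ if $\nabla f(y_t)=0$. The gradients at $\widetilde x_t$ and $y_{t+1}$ do not depend on each other. The case $\lambda=1$ is optimistic gradient descent (Popov, 1980). SAM corresponds to taking $\lambda=0$ and using $\nabla f(x_t)$ in the first line.

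Throughout, we write

$$r:=(1-\lambda)\rho .$$

### 2.2 Naive attempts

One could treat $\nabla f(\widetilde x_t)$ as a gradient with an arbitrary error of size $L\rho$. This leaves a residual $L^2\rho^2$ that no step size removes. One could instead retune the bound behind (1). That bound has the form $\Delta_0/(\eta T)+C\rho^2\eta$, whose minimum is already of order $T^{-1/2}$.

**Toy example.** On $f(x)=Lx^2/2$, SAM has the two-cycle $\pm\eta L\rho/(2-\eta L)$ (Bartlett et al., 2023). The squared gradient on this cycle is of order $\eta^2L^4\rho^2$. It is *quadratic* in $\eta$, whereas the error term above is linear. We will show that the quadratic dependence holds for all smooth convex functions.

## 3 SAMPa with a Two-phase Schedule

Long steps reduce the initial gap quickly, while short steps damp the oscillation caused by the perturbation. We give half of the iterations to each:

$$
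\eta_t=\begin{cases}\dfrac1{8L},&t<\lfloor T/2\rfloor,\\[2mm] \dfrac{\gamma}{8L},&t\ge\lfloor T/2\rfloor,\end{cases}
\qquad \gamma=\max\{1,(1-\lambda)T\}^{-1/3}.\tag{2}
$$

The update is unchanged, so the two gradients are still computed in parallel. If the initial gap is at most $Lr\rho$, the first phase is unnecessary and a tuned constant step size is optimal.

## 4 Analysis

We make the same assumptions on $f$ as Xie et al. (2024). Proofs are in Appendix A.

**Assumption 4.1.** The objective $f:\mathbb R^d\to\mathbb R$ is convex, and $\Delta_0=f(x_0)-\inf f$ is finite.

**Assumption 4.2.** For some $L>0$ and all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

For a horizon $T$ and $0\le m<T$, let

$$S_m=\sum_{t=m}^{T-1}\eta_t,\qquad \bar\eta_m=\max_{m\le t<T}\eta_t,$$

and set $S_T=0$. Xie et al. control the auxiliary sequence by adding a multiple of $\|\nabla f(x_t)-\nabla f(y_t)\|^2$ to the objective. We borrow this idea, but measure the discrepancy between the points:

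$$\mathcal V_t:=f(x_t)+3L\|x_t-y_t\|^2 .$$

The first lemma shows that this potential decreases with no error term until the gradient reaches the scale of the toy example.

**Lemma 4.3.** *Under Assumptions 4.1 and 4.2, if $\eta_t\in[0,\frac1{8L}]$, then*

$$
\mathcal V_{t+1}\le\mathcal V_t-\tfrac25\eta_t\|\nabla f(x_t)\|^2+9\eta_t^2L^3r^2\cdot\mathbf 1\big\{\|\nabla f(x_t)\|<15\eta_tL^2r\big\}.
$$

This already gives the exponent $2/3$. To remove $\Delta_0$ from the slower term, we must also use the long steps, during which the errors in Lemma 4.3 may accumulate. The second lemma is an approximate Hermite–Hadamard inequality along the trajectory. Its error does not grow with the length of the time window.

**Lemma 4.4.** *Under Assumptions 4.1 and 4.2, if all $\eta_t\in[0,\frac1{8L}]$, then for $0\le s<T$,*

$$
\sum_{t=s}^{T-1}\eta_t\mathcal V_{t+1}\le S_s\Big(\frac{\mathcal V_s+\mathcal V_T}{2}+\frac54Lr\rho\Big).
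$$

A convex curve that is still falling steeply at its end must have been falling steeply throughout. Lemma 4.4 lets us apply this reasoning to $\mathcal V_t$, which gives part (ii) of our main theorem.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2, run SAMPa-$\lambda$ with any $\rho>0$, any $\lambda\in[0,1]$ and any step sizes $\eta_t\in[0,\frac1{8L}]$ with $S_0>0$.*

*(i) We have*

$$
\min_{t<T}\|\nabla f(x_t)\|^2\le\max\Big\{\frac{5\Delta_0}{2S_0},\ (15\bar\eta_0L^2r)^2\Big\}.
$$

*(ii) For every $m<T$ with $S_m\ge\frac1{4L}$,*

$$
\min_{m\le t<T}\|\nabla f(x_t)\|^2\le\max\Big\{\frac{8\Delta_0}{S_0}+\frac{25Lr\rho}{S_m},\ (15\bar\eta_mL^2r)^2\Big\}.
$$

**Corollary 4.6.** *Let Assumptions 4.1 and 4.2 hold, and let $T\ge1$.*

*(i) Let $\Delta>0$ be an upper bound on $\Delta_0$. The constant step size $\eta=\min\{\frac1{8L},(\frac{\Delta}{L^4r^2T})^{1/3}\}$, read as $\frac1{8L}$ when $r=0$, gives*

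$$
\min_{t<T}\|\nabla f(x_t)\|^2\le\frac{20L\Delta}{T}+225\Big(\frac{L^2r\Delta}{T}\Big)^{2/3}.
$$

*(ii) The schedule (2) gives*

$$
\min_{t<T}\|\nabla f(x_t)\|^2\le\frac{192L\Delta_0}{T}+\frac{400(1-\lambda)^{4/3}L^2\rho^2}{T^{2/3}}.
$$

With $\Delta=\Delta_0$, part (i) is never worse than (1), up to an absolute constant. Indeed, $C\ge L^3/2$, and $(L^2r\Delta/T)^{2/3}$ is a weighted geometric mean of $L\Delta/T$ and $r\sqrt{L^3\Delta/T}$.

**Remark 4.7 (Other schedules).** The cosine schedule $\eta_t=\frac{1+\cos(\pi t/T)}{16L}$ gives $\mathcal O(L\Delta_0/T+L^2\rho^2T^{-4/7})$. The horizon-free schedule $\eta_t=\frac{(t+1)^{-1/3}}{8L}$ gives $\mathcal O((L\Delta_0+L^2\rho^2)T^{-2/3})$ for all $T$ at once.

**Remark 4.8 (SAM).** A step with $\eta_t=0$ sets $y_{t+1}=x_{t+1}=x_t$. SAMPa-$0$ with step sizes $\eta_0,0,\eta_1,0,\dots,0,\eta_{T-1}$ therefore visits exactly the iterates of SAM. Hence Theorem 4.5 and its consequences hold for SAM, with $\lambda=0$ and $r=\rho$. This improves the best-iterate rate implied by Si and Yun (2023, Theorem 3.3).

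## 5 Lower Bound

Fix $L,\rho,\Delta>0$, $\lambda\in[0,1]$ and $T\ge1$. The best guarantee available to SAMPa-$\lambda$ with a predetermined nonincreasing schedule is

$$
\mathcal E_T:=\inf_{2/L\ge\eta_0\ge\dots\ge\eta_{T-1}\ge0}\ \ \sup_{d,\,f,\,x_0}\ \ \min_{t<T}\|\nabla f(x_t)\|^2 .
$$

The supremum is over instances that satisfy Assumptions 4.1 and 4.2 and have $\Delta_0\le\Delta$. These schedules include those analyzed by Xie et al. (2024), whose proof uses decreasing step sizes below $\frac1{2L}$.

**Theorem 5.1.** *With absolute implied constants,*

$$
\mathcal E_T=\Theta\left(\frac{L\Delta}{T}+\min\left\{L\Delta,\ \Big(\frac{L^2r\,\min\{\Delta,\,Lr\rho\}}{T}\Big)^{2/3}\right\}\right).
$$

*The lower bound holds already in dimension $d\le2$.*

For fixed parameters, the rate is thus $\Theta(T^{-2/3})$ when $\lambda<1$ and $\Theta(T^{-1})$ when $\lambda=1$.

The hard instance is a valley of slope $\varepsilon$ whose walls close in downhill. The iterates never touch the walls, but the perturbed points do. While the step sizes are large, the iterates oscillate across the valley and the wall gradients cancel their progress. Once the step sizes are small enough for the oscillation to stop, too little time remains to reach the bottom. The proof is in Appendix B.

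## 6 Related Works

**SAM with a fixed perturbation size.** The closest works are Xie et al. (2024) and Si and Yun (2023). Their convex analyses discard an inner product that is nonnegative by monotonicity of the gradient. Under strong convexity, Si and Yun keep this term and split cases according to the size of the gradient, obtaining a $\widetilde{\mathcal O}(T^{-2})$ rate in function value. Lemma 4.3 uses a similar split. It relies on cocoercivity in place of strong convexity, and it handles the auxiliary sequence. Khanh et al. (2024) give asymptotic convergence results for convex objectives.

**Modified perturbations.** Rates of order $1/T$ are known when the perturbation shrinks with the gradient. Examples are unnormalized SAM (Andriushchenko and Flammarion, 2022), clipped perturbations (Adly and Le, 2026) and curvature-scaled SAM (Oikonomou and Loizou, 2026). These results do not apply to a perturbation of fixed length.

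**Oscillation and drift.** Bartlett et al. (2023), Wen et al. (2023) and Dai et al. (2023) show that SAM drifts along valleys while oscillating across them. Our lower bound directs this drift against the slope. Its $L\Delta/T$ term comes from the standard Huber-type example (cf. Drori and Teboulle, 2014).

**Inexact gradients and optimization curves.** Devolder et al. (2014) observed that a gradient evaluated at a shifted point is an inexact oracle whose errors do not accumulate in gradient descent. This is the starting point of Lemma 4.4. Barzilai et al. (2025) study when the function values of exact gradient descent form a convex sequence. Lemma 4.4 is an approximate counterpart for SAMPa-$\lambda$.

## 7 Conclusion and Limitations

With a fixed perturbation size, SAMPa-$\lambda$ converges on smooth convex problems for every $\lambda\in[0,1]$. Its optimal rate under nonincreasing step sizes is given by Theorem 5.1, and either a constant step size or a single step-size drop attains it.

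As in (1), the guarantees concern exact gradients and the best iterate. The upper bounds require $\eta_t\le\frac1{8L}$, a constant factor below the range of Xie et al., and we have not optimized the constants. The lower bound does not cover nonmonotone or adaptive step sizes, and we do not claim it for SAM. Whether such step sizes can beat $T^{-2/3}$ remains open.

## A Proofs for Section 4

A convex function with $L$-Lipschitz gradient satisfies, for all $x,z$ (Nesterov, 2018, Theorem 2.1.5),

$$0\le f(x)-f(z)-\langle\nabla f(z),x-z\rangle\le\tfrac L2\|x-z\|^2,\tag{3}$$

$$L\langle\nabla f(x)-\nabla f(z),x-z\rangle\ge\|\nabla f(x)-\nabla f(z)\|^2.\tag{4}$$

Taking $z=x_0$ and $x=x_0-\nabla f(x_0)/L$ in (3) gives $\|\nabla f(x_0)\|^2\le2L\Delta_0$. Combining the two sides of (3) gives, for all $x,w,z$,

$$f(x)\le f(w)+\langle\nabla f(z),x-w\rangle+\tfrac L2\|x-z\|^2.\tag{5}$$

Write $x_{t+1}=x_t-\eta_tG_t$, and decompose $G_t=g_t+p_t+q_t$ with

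$$
\begin{aligned}
g_t&=\nabla f(y_t),\\
p_t&=(1-\lambda)\big(\nabla f(\widetilde x_t)-\nabla f(x_t)\big),\\
q_t&=\nabla f(x_t)-g_t+\lambda\big(g_{t+1}-\nabla f(x_t)\big).
\end{aligned}
$$

Set $\kappa_t=\eta_tL\le\frac18$, and define

$$E_t=\|x_t-y_t\|,\qquad A_t=\eta_t\|g_t\|=\|y_{t+1}-x_t\|,\qquad B_t=\eta_t\|p_t\|.$$

Assumption 4.2 and the identity $x_{t+1}-y_{t+1}=-\eta_t(p_t+q_t)$ give

$$
B_t\le\kappa_tr,\qquad\|q_t\|\le L(E_t+A_t),\qquad E_{t+1}\le B_t+\kappa_t(E_t+A_t).\tag{6}
$$

### Proof of Lemma 4.3

Apply (5) with $(x,w,z)=(x_{t+1},x_t,y_t)$. Since $\|x_{t+1}-y_t\|\le E_{t+1}+A_t+E_t$,

$$
\begin{aligned}
f(x_{t+1})-f(x_t)&\le-\eta_t\|g_t\|^2-\eta_t\langle g_t,p_t\rangle+LA_t(E_t+A_t)+\tfrac L2(E_{t+1}+A_t+E_t)^2\\
&\le-\eta_t\|g_t\|^2-\eta_t\langle g_t,p_t\rangle+L\big(3A_t^2+2E_t^2+\tfrac32E_{t+1}^2\big).
\end{aligned}
$$

Adding $3L(E_{t+1}^2-E_t^2)$ yields

$$
\mathcal V_{t+1}-\mathcal V_t\le-\eta_t\|g_t\|^2-\eta_t\langle g_t,p_t\rangle+L\big(3A_t^2-E_t^2+\tfrac92E_{t+1}^2\big).
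$$

By (6), $E_{t+1}^2\le2B_t^2+\frac1{16}(E_t^2+A_t^2)$. The last parenthesis is therefore at most $4A_t^2-\frac12E_t^2+9B_t^2$. Since $4LA_t^2\le\frac12\eta_t\|g_t\|^2$, we obtain

$$
\mathcal V_{t+1}-\mathcal V_t\le-\Big(\tfrac{\eta_t}2\|g_t\|^2+\tfrac L4E_t^2\Big)+Z_t,\qquad
Z_t:=9LB_t^2-\eta_t\langle g_t,p_t\rangle-\tfrac L4E_t^2 .\tag{7}
$$

By Cauchy–Schwarz,

$$\|\nabla f(x_t)\|^2\le(\|g_t\|+LE_t)^2\le\tfrac52\big(\tfrac12\|g_t\|^2+2L^2E_t^2\big).$$

As $\frac L4\ge2\eta_tL^2$, the parenthesis in (7) is at least $\frac25\eta_t\|\nabla f(x_t)\|^2$.

It remains to bound $Z_t$. If $r=0$, then $p_t=0$ and $Z_t\le0$. Suppose $r>0$. Apply (4) to $\widetilde x_t$ and $x_t$, and multiply by $(1-\lambda)^2\|g_t\|$. This gives

$$Lr\,\langle g_t,p_t\rangle\ge\|g_t\|\,\|p_t\|^2.\tag{8}$$

In particular $\langle g_t,p_t\rangle\ge0$, so $Z_t\le9LB_t^2\le9\eta_t^2L^3r^2$ always.

If $\|\nabla f(x_t)\|\ge15\eta_tL^2r$, then $\|g_t\|+LE_t\ge15\eta_tL^2r$, and one of two cases holds.

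**Case I:** $\|g_t\|\ge9\eta_tL^2r$. Then (8) gives $\eta_t\langle g_t,p_t\rangle\ge9LB_t^2$.

**Case II:** $E_t\ge6\eta_tLr$. Then $\frac L4E_t^2\ge9\eta_t^2L^3r^2\ge9LB_t^2$.

In both cases $Z_t\le0$. ∎

### Proof of Lemma 4.4

Let $M_t=\|x_{t+1}-x_t\|$ and fix $w\in\mathbb R^d$. Apply (5) with $x=x_{t+1}$, once with $z=\widetilde x_t$ and once with $z=y_{t+1}$. Combine the results with weights $1-\lambda$ and $\lambda$. Since $(1-\lambda)\|x_{t+1}-\widetilde x_t\|^2\le2M_t^2+2r\rho$,

$$
f(x_{t+1})-f(w)\le\langle G_t,x_{t+1}-w\rangle+\tfrac L2\big(2M_t^2+2r\rho+E_{t+1}^2\big).
$$

Add $3LE_{t+1}^2$, multiply by $2\eta_t$, and use

$$2\eta_t\langle G_t,x_{t+1}-w\rangle=\|x_t-w\|^2-\|x_{t+1}-w\|^2-M_t^2.$$

With $\kappa_t\le\frac18$, the result is

$$
2\eta_t\big(\mathcal V_{t+1}-f(w)\big)\le\|x_t-w\|^2-\|x_{t+1}-w\|^2-\tfrac34M_t^2+2\kappa_tr\rho+\tfrac78E_{t+1}^2.\tag{9}
$$

We next bound the last term. Substituting $A_t\le M_t+E_{t+1}$ into (6) gives $E_{t+1}\le\frac87\kappa_t(r+E_t+M_t)$. Hence

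$$E_{t+1}^2\le4\kappa_t^2(r^2+E_t^2+M_t^2)\le\tfrac{\kappa_t}2(r^2+E_t^2+M_t^2).$$

Sum over $t=s,\dots,T-1$, and move the terms $E_t^2$ with $t>s$ to the left. Using $\kappa_s\le LS_s$, we get

$$
\tfrac{15}{16}\sum_{t=s}^{T-1}E_{t+1}^2\le\tfrac{LS_s}2(r^2+E_s^2)+\tfrac1{16}\sum_{t=s}^{T-1}M_t^2.\tag{10}
$$

Now sum (9) over the same range with $w=(x_s+x_T)/2$. The distance terms cancel, because $\|x_s-w\|=\|x_T-w\|$. By (10) and $r\le\rho$,

$$\sum_{t=s}^{T-1}\eta_t\mathcal V_{t+1}\le S_s\Big(f(w)+\tfrac L4E_s^2+\tfrac54Lr\rho\Big).$$

Convexity gives $f(w)+\frac L4E_s^2\le\frac12(\mathcal V_s+\mathcal V_T)$. ∎

### Proof of Theorem 4.5

**(i)** Let $\varepsilon=\min_{t<T}\|\nabla f(x_t)\|$. We may assume $\varepsilon\ge15\bar\eta_0L^2r$. Then every indicator in Lemma 4.3 vanishes, and summing gives $\frac25\varepsilon^2S_0\le\mathcal V_0-\mathcal V_T\le\Delta_0$.

**(ii)** Put $\nu=\frac1{8L}$ and $\delta=\frac54Lr\rho$, and define

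$$W_t=\mathcal V_t-\mathcal V_T-2\delta,\qquad J_s=\sum_{t=s}^{T-1}\eta_tW_{t+1}.$$

In this notation, Lemma 4.4 reads

$$J_s\le\tfrac12S_sW_s.\tag{11}$$

We first show that

$$J_m\le S_m(S_m+\nu)\frac{\Delta_0}{2S_0}.\tag{12}$$

This is clear if $J_m\le0$, so suppose $J_m>0$. If $1\le s\le m$ and $J_s>0$, then (11) gives

$$J_{s-1}=J_s+\eta_{s-1}W_s\ge J_s\Big(1+\frac{2\eta_{s-1}}{S_s}\Big)>0.$$

On the other hand, $\eta_{s-1}\le\nu$ implies

$$
\frac{S_{s-1}(S_{s-1}+\nu)}{S_s(S_s+\nu)}=1+\frac{\eta_{s-1}}{S_s}+\frac{\eta_{s-1}}{S_s}\cdot\frac{S_s+\eta_{s-1}}{S_s+\nu}\le1+\frac{2\eta_{s-1}}{S_s}.
$$

Backward induction from $s=m$, followed by (11) at $s=0$, therefore yields

$$\frac{J_m}{S_m(S_m+\nu)}\le\frac{J_0}{S_0(S_0+\nu)}\le\frac{W_0}{2(S_0+\nu)}\le\frac{\Delta_0}{2S_0}.$$

This proves (12).

Now let $\varepsilon=\min_{m\le t<T}\|\nabla f(x_t)\|$. We may assume $\varepsilon\ge15\bar\eta_mL^2r$. Lemma 4.3 then gives $W_{t+1}\ge\frac25\varepsilon^2S_{t+1}-2\delta$ for $m\le t<T$. Also,

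$$2\sum_{t=m}^{T-1}\eta_tS_{t+1}=S_m^2-\sum_{t=m}^{T-1}\eta_t^2\ge S_m(S_m-\nu).$$

Thus $J_m\ge S_m\big(\frac15\varepsilon^2(S_m-\nu)-2\delta\big)$. Comparing with (12) and using $S_m\ge2\nu$,

$$\frac{\varepsilon^2S_m}{10}\le2\delta+\frac{3S_m\Delta_0}{4S_0}.$$

Hence $\varepsilon^2\le25Lr\rho/S_m+8\Delta_0/S_0$. ∎

### Proof of Corollary 4.6 and Remark 4.7

Part (i) follows by substituting $S_0=\eta T$ and $\bar\eta_0=\eta$ into Theorem 4.5(i).

For part (ii), put $\alpha=1-\lambda$ and $K=\alpha^{4/3}L^2\rho^2T^{-2/3}$. If $T<8$, the claim follows from $\|\nabla f(x_0)\|^2\le2L\Delta_0$. Let $T\ge8$.

**Case I:** $\alpha T\le1$. Then $\gamma=1$, and Theorem 4.5(i) gives the bound $\max\{20L\Delta_0/T,\ 4\alpha^2L^2\rho^2\}$. Here $\alpha^2L^2\rho^2\le K$.

**Case II:** $\alpha T>1$. With $m=\lfloor T/2\rfloor$,

$$S_0\ge\frac T{24L},\qquad S_m\ge\frac{\gamma T}{16L}\ge\frac{T^{2/3}}{16L}\ge\frac1{4L}.$$

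The three terms in Theorem 4.5(ii) are then at most $192L\Delta_0/T$, $400K$ and $4K$, respectively.

For Remark 4.7, we apply Theorem 4.5(ii) with the following choices.

| Schedule | $m$ | $LS_0$ | $LS_m$ | $L\bar\eta_m$ |
|---|---|---|---|---|
| Cosine | $T-\lceil T^{6/7}\rceil$ | $\Theta(T)$ | $\Theta(T^{4/7})$ | $\Theta(T^{-2/7})$ |
| Horizon-free | $\lfloor T/2\rfloor$ | $\Theta(T^{2/3})$ | $\Theta(T^{2/3})$ | $\Theta(T^{-1/3})$ |

The first row uses $L\eta_{T-j}=\frac18\sin^2\frac{\pi j}{2T}=\Theta(j^2/T^2)$. The condition $S_m\ge\frac1{4L}$ holds once $T$ exceeds an absolute constant. For smaller $T$, the bound $2L\Delta_0$ suffices. ∎

## B Proofs for Section 5

Write

$$\bar\Delta=\min\{\Delta,Lr\rho\},\qquad Q=(L^2r\bar\Delta/T)^{1/3}.$$

Theorem 5.1 asserts that $\mathcal E_T=\Theta(L\Delta/T+\min\{L\Delta,Q^2\})$.

For the upper bound, use Corollary 4.6(i) if $\Delta\le Lr\rho$ and Corollary 4.6(ii) otherwise. Both schedules are nonincreasing, and the chosen one gives $\mathcal O(L\Delta/T+Q^2)$. The bound $\|\nabla f(x_0)\|^2\le2L\Delta$ supplies the other term of the minimum.

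For the lower bound, fix a schedule $2/L\ge\eta_0\ge\dots\ge\eta_{T-1}\ge0$. Given $\varepsilon,\mu,R>0$, let

$$\phi(a)=\int_a^\infty\min\big\{\varepsilon,\,[\varepsilon-\mu(s-R)]_+\big\}\,ds,$$

where $[z]_+=\max\{z,0\}$. This function is nonnegative, convex and $\mu$-smooth. It satisfies $\phi'\ge-\varepsilon$, with equality on $(-\infty,R]$, and $\phi(0)=\varepsilon R+\varepsilon^2/(2\mu)$.

### B.1 The term $L\Delta/T$

Take $f=\phi$ and $x_0=0$, with $\mu=L$, $\varepsilon^2=L\Delta/(3T)$ and $R=2\varepsilon T/L$. Then $f(x_0)\le\Delta$. By induction, $x_t=y_t=\varepsilon\sum_{s<t}\eta_s\le R$ and $\widetilde x_t=x_t-\rho$ for $t\le T$. All gradients encountered equal $-\varepsilon$, so

$$\mathcal E_T\ge\frac{L\Delta}{3T}.\tag{13}$$

If $r=0$, then $Q=0$ and we are done. If $Q>Lr>0$, then $Q^2\le Q^3/(Lr)\le L\Delta/T$, and (13) again suffices. From now on, assume $0<Q\le Lr$.

### B.2 The narrowing valley

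Let $c=1/16000$, and set

$$
\varepsilon=c\min\{\sqrt{L\Delta},Q\},\qquad\mu=\frac L{200},\qquad\theta=\frac{8\varepsilon}{\mu r},\qquad\eta_*=\frac{6\varepsilon}{\mu^2r},\qquad R=\frac{6\varepsilon}L+\varepsilon\eta_*T.
$$

The instance is

$$
f(a,b)=\phi(a)+\frac\mu2b^2+\frac\mu2\sum_{\sigma=\pm1}\Big[\sigma b+\theta a-\frac\rho4\Big]_+^2,\qquad x_0=(0,\varepsilon/\mu).
$$

We show that it is admissible and that $\|\nabla f(x_t)\|\ge\varepsilon$ for all $t\le T$. Together with (13), this proves the theorem.

**Admissibility.** Since $\varepsilon\le cLr$, we have $\varepsilon/\mu\le r/80$ and $\theta\le1/10$. Moreover,

$$\frac{\varepsilon^2}L\le c^2\min\{\Delta,Lr^2\}\le c^2\bar\Delta,\qquad\frac{\varepsilon^3T}{L^2r}\le c^3\bar\Delta.$$

It follows that

$$
\varepsilon R+\frac{\varepsilon^2}\mu=\frac{206\,\varepsilon^2}L+\frac{240000\,\varepsilon^3T}{L^2r}\le10^{-6}\bar\Delta.\tag{14}
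$$

In particular, $\theta R=1600\,\varepsilon R/(Lr)\le\rho/8$. The sum over $\sigma$ therefore vanishes on

$$\Omega=\{(a,b):a\le R,\ |b|\le\rho/8\},$$

and on this set $\nabla f(a,b)=\Gamma(a,b):=(-\varepsilon,\mu b)$.

The function $f$ is nonnegative and convex. Its gradient is Lipschitz with constant $\mu+2\mu(1+\theta^2)\le L$. Since $x_0\in\Omega$, (14) gives $f(x_0)=\varepsilon R+\varepsilon^2/\mu\le\Delta$. The instance is thus admissible.

Differentiation also gives the following bounds on all of $\mathbb R^2$:

$$\partial_af(a,b)\ge-\varepsilon+\mu\theta\big[\,|b|+\theta a-\rho/4\,\big]_+,\tag{15}$$

$$\partial_bf(a,b)\text{ has the sign of }b,\qquad\mu|b|\le|\partial_bf(a,b)|\le3\mu|b|.\tag{16}$$

**A modified recursion.** Set $\eta_t=0$ for $t\ge T$. Consider SAMPa-$\lambda$ with every gradient at a point $y_t$ replaced by $\Gamma(y_t)$, keeping the true gradient at $\widetilde x_t$. We will show that this recursion has $x_t,y_t\in\Omega$ for all $t\le T$. It then coincides with SAMPa-$\lambda$ up to time $T$, and $\|\nabla f(x_t)\|\ge\varepsilon$ follows.

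Write $x_t=(a_t,b_t)$, $y_t=(a_t',b_t')$ and $\widetilde x_t=(\widetilde a_t,\widetilde b_t)$. Then $|\widetilde a_t-a_t|\le\rho$ and

$$\widetilde b_t=b_t+\rho\,\frac{\mu b_t'}{\sqrt{\varepsilon^2+(\mu b_t')^2}}.$$

The updates are

$$
\begin{aligned}
a_{t+1}'&=a_t+\eta_t\varepsilon,&\qquad a_{t+1}&=a_t-\eta_t\big((1-\lambda)\partial_af(\widetilde x_t)-\lambda\varepsilon\big),\\
b_{t+1}'&=b_t-\eta_t\mu b_t',&\qquad b_{t+1}&=b_t-\eta_t\big((1-\lambda)\partial_bf(\widetilde x_t)+\lambda\mu b_{t+1}'\big).
\end{aligned}
$$

Note that $\eta_t\mu\le0.01$.

**Step 1: the iterates stay near the axis.** We claim that for all $t$,

$$|b_t|\le0.08r,\qquad|b_t-b_t'|\le0.04r.\tag{17}$$

This holds at $t=0$. Suppose it holds at time $t$. Then $|b_t'|\le0.12r$, so $|b_{t+1}'-b_t|\le0.0012r$ and $|b_{t+1}'|\le0.12r$. Since $|\widetilde b_t|\le1.08\rho$, (16) gives

$$|b_{t+1}-b_t|\le0.01(3.24r+0.12r)\le0.034r.$$

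Thus $|b_{t+1}-b_{t+1}'|\le0.04r$.

If $|b_t|\le0.04r$, then $|b_{t+1}|\le0.08r$ follows at once. Otherwise $b_t'$, $\widetilde b_t$ and $b_{t+1}'$ all have the sign of $b_t$. By (16), the step then points toward zero. It is shorter than $|b_t|$, so $|b_{t+1}|\le|b_t|$. This proves (17).

**Step 2: large steps sustain the oscillation.** Call $t$ *active* if $\mu|b_t'|\ge\varepsilon$. Time $0$ is active. At any active time,

$$|\widetilde b_t|\ge\rho/\sqrt2-0.08\rho\ge0.6\rho.\tag{18}$$

We claim that if $t$ is active and $\eta_t\ge\eta_*$, then $t+1$ or $t+2$ is active. By (16)–(18),

$$
\begin{aligned}
|b_{t+1}-b_{t+1}'|&=\eta_t\big|(1-\lambda)\partial_bf(\widetilde x_t)+\lambda\mu b_{t+1}'-\mu b_t'\big|\\
&\ge\eta_t\mu(0.6-0.24)r\ \ge\ \frac{\eta_*\mu r}3=\frac{2\varepsilon}\mu .
\end{aligned}
$$

On the other hand,

$$b_{t+1}-b_{t+1}'=b_{t+2}'-(1-\eta_{t+1}\mu)\,b_{t+1}'.$$

If neither $t+1$ nor $t+2$ were active, this quantity would have absolute value less than $2\varepsilon/\mu$. The claim follows.

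**Step 3: the oscillation cancels the progress.** By (15), every step satisfies

$$a_{t+1}\le a_t+\eta_t\varepsilon.\tag{19}$$

If $t$ is active and $a_t\ge0$, then (18) and $\theta\le1/10$ give $|\widetilde b_t|+\theta\widetilde a_t-\rho/4\ge\rho/4$. Since $\mu\theta r/4=2\varepsilon$, (15) then yields

$$a_{t+1}\le a_t-\eta_t\varepsilon.\tag{20}$$

Set $t_0=0$. As long as $\eta_{t_j}\ge\eta_*$, use Step 2 to choose an active time $t_{j+1}\in\{t_j+1,t_j+2\}$. The sequence ends at a finite time $\tau$ with $\eta_\tau<\eta_*$.

We show by induction on $j$ that $a_t\le4\varepsilon/L$ for all $t\le t_j$. The base case is $a_0=0$. For the inductive step there are two cases.

- If $a_{t_j}<0$, then (19) bounds both $a_{t_j+1}$ and $a_{t_j+2}$ by $4\varepsilon/L$.
- If $a_{t_j}\ge0$, then (19), (20) and $\eta_{t_j+1}\le\eta_{t_j}$ bound both by $a_{t_j}$.

After time $\tau$, all step sizes are below $\eta_*$. Hence (19) gives, for every $t\le T$,

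$$a_t\le\frac{4\varepsilon}L+\varepsilon\eta_*T=R-\frac{2\varepsilon}L.$$

Since $a_0'=0$ and $a_{t+1}'\le a_t+2\varepsilon/L$, we also have $a_t'\le R$ for $t\le T$. Together with (17), this shows that $x_t,y_t\in\Omega$ for all $t\le T$.

The schedule was arbitrary, so $\mathcal E_T\ge\varepsilon^2=c^2\min\{L\Delta,Q^2\}$. With (13), this proves Theorem 5.1. ∎
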